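\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}

\title{The Exact Value of Expert Information in Censored Tail Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much an expert's claim-by-claim forecasts can improve the estimation of a tail index from randomly right-censored claims, when the quality of the expert is unknown. For experts whose behaviour stabilizes in the tail, and under a non-lattice condition, the smallest attainable asymptotic variance is that of the censored Hill estimator multiplied by an explicit factor. The factor is a Szeg\H{o} geometric mean, over frequencies, of the fraction of variance that the expert leaves unexplained. We construct estimators which attain this bound without any model for the expert. For a completely arbitrary expert they remain asymptotically normal, with variance at most that of the censored Hill estimator. The gain survives when the second-order bias is taken into account. It requires the expert's past forecasts: the current ultimates of the open claims alone give no gain.
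\end{abstract}
\maketitle

\textbf{Keywords:} expert information, extreme value statistics, random censoring, semiparametric efficiency, Szeg\H{o}'s theorem.

\section{Introduction}

Statisticians are often handed two accounts of the same quantity, one reliable but incomplete, the other complete but of unknown reliability. Liability insurance is a prominent case. Many of the largest claims are still open, so that the amounts paid are right-censored. For each of them an expert has recorded a projected final amount, the \emph{ultimate}, by a method which is rarely disclosed.

Without the ultimates, the standard estimator of the tail index $\alpha$ is the censored Hill estimator \cite{BGDF,EFG}. Based on $k$ exceedances, its asymptotic variance is $\alpha^2/(pk)$, where $p$ is the limiting proportion of closed claims among the large ones. Bladt, Albrecher and Beirlant \cite{BAB} asked for a way of bringing in the expert without assumptions on the expert's quality. Their penalized likelihood estimator reduces the variance, but it is consistent only if the expert's tail index is correct. The informed censoring method of \cite{AB} uses individual ultimates and is in general inconsistent as well. The expert Kaplan--Meier estimators of \cite{BF}, designed for claims that may reopen, are consistent under conditions on the expert. Covariates in censored extremes have been used to estimate conditional tails \cite{BO}, and in the absence of censoring, additional observations of a related variable are known to improve the Hill estimator \cite{AE}. These results leave open whether an expert who is not trusted can help under censoring, and by how much.

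We answer both questions. The resource we use is the expert's track record, that is, the forecasts made while the claims were developing. Individual histories of paid and incurred amounts contain this record; see for instance the data in \cite{BH}. Consider a claim which is still open when its payments pass a high level. Let $e^R$ be the ratio of its final size to that level, and let $S$ describe the expert's file at that moment. With $\alpha_2$ the tail index of the censoring variable, put $a=(\alpha+\alpha_2)/2$, $c=(\alpha-\alpha_2)/2$ and
\begin{equation}\label{rho}
\rho(\omega)=\frac{\E\Var(e^{(c+i\omega)R}\mid S)}{\Var(e^{(c+i\omega)R})}\in[0,1],\qquad\omega\ne0 .
\end{equation}
We show that the local asymptotic minimax variance for $\alpha$ is
\begin{equation}\label{main}
\boxed{\;V=\frac{\alpha^2}{p}\,\Theta,\qquad
\Theta=\exp\left\{\frac1\pi\int_{-\infty}^{\infty}\frac{a\,\log\rho(\omega)}{a^2+\omega^2}\dd\omega\right\}.\;}
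\end{equation}
The formula covers every degree of censoring, apart from a lattice case when $p<1/2$. The estimators that attain it need no knowledge of the expert, and they give valid confidence intervals even if the expert is biased or erratic.

Some of the tools are classical. Recovering information from a marker process by adding integrals with respect to the censoring martingale is due to Robins and Rotnitzky \cite{RR}; see also \cite{LT,vdLR}. Our weights are chosen as in the generalized method of moments \cite{Han}, and local minimax bounds for uncensored tails were developed in \cite{Dre}. In the theory of \cite{RR,vdLR}, efficient scores are characterized by operator equations which rarely have explicit solutions (cf.\ \cite{NEW}). That theory also usually assumes that the probability of a complete observation is bounded away from zero, which fails in the tail. Our main observation is that the scale invariance of Pareto tails turns the efficiency problem into Szeg\H{o}'s extremal problem from prediction theory.

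Section \ref{deriv} sets up the model and the estimators. Section \ref{pred} solves the extremal problem. The statistical results are in Section \ref{evt}, two explicit examples are in Section \ref{ex}, and Section \ref{concl} concludes. The longer proofs are in the appendices.

\section{Derivation and properties}\label{deriv}

We work on the logarithmic scale. A claim has a \emph{history} $H$, which includes its final log-size $T$. Let $H_t$ be the file as it stands when the log-payments reach $t$. It determines $H_s$ for $s\le t$ and whether $T\le t$, and $H_t=H$ for $t\ge T$. Let $S_t$ be a summary of $H_t$, chosen by the statistician, with values in a Polish space. The basic example is
\[
S_t=\log\frac{\text{ultimate on file when the payments reach }e^t}{e^t}.
\]
All spaces are standard Borel, and all maps and conditional laws are taken jointly measurable in the level $t$.

Censoring is random: the log-censoring level $C$ is independent of $H$. The distribution functions $F$ of $T$ and $G$ of $C$ are continuous and unknown. We observe $n$ independent copies of
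\[
Z=\min(T,C),\qquad \delta=1\{T\le C\},\qquad H_Z .
\]
No relation between the expert's forecasts and $T$ is assumed.

Fix a threshold $u$, and let $K$ be the number of $Z_i$ above it. Put
\[
Y_i(t)=1\{C_i\ge t,\,T_i>t\},\qquad Y=\sum_iY_i,\qquad N_i(t)=1\{Z_i\le t,\,\delta_i=0\}.
\]
Let $\mathcal W_0$ be the linear span of $1_{(0,\infty)}$ and $C_c^1(0,\infty)$, all functions being zero on $(-\infty,0]$. A \emph{feature} is a bounded continuous function $f(s,S)$ which vanishes for large $|s|$. Write $f^{(i)}(t)=f(t-u,S_{i,t})$ and $\bar f=\sum_iY_if^{(i)}/Y$, with $0/0=0$. For $w\in\mathcal W_0$ consider
\begin{equation}\label{basic}
\hat\alpha(w,f)=\frac{\sum_i\delta_i\,w(Z_i-u)+\sum_i(1-\delta_i)\{f^{(i)}(Z_i)-\bar f(Z_i)\}}{\sum_i\int_0^{Z_i-u}w(x)\dd x}.
\end{equation}
The choice $w=1_{(0,\infty)}$, $f=0$ gives the censored Hill estimator $\hat\alpha^H$. The second sum compares the file of each open claim with the files that all claims had when they passed the same level. Under random censoring it has mean zero, whatever the expert does.

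To select $(w,f)$ from the data, fix a sequence of pairs $(w_j,f_j)$, $j\ge1$, with $(w_1,f_1)=(1_{(0,\infty)},0)$. We require that for every $\beta>0$ and every probability law $\lambda$ on the space of summaries, its linear span contains
\begin{itemize}
\item $(w,0)$ for a dense set of $w$ in $L^2((0,\infty),e^{-\beta x}\dd x)$;
\item $(0,f)$ for a dense set of $f$ in $L^2(e^{-\beta s}\dd s\otimes\lambda)$.
\end{itemize}
For Euclidean summaries, quadratic B-splines on dyadic grids and their tensor products will do. With $\mathrm d\hat\Lambda=\sum_i\mathrm dN_i/Y$, define $U_i,W_i\in\mathbb R^m$ by
\[
U_{ij}=\delta_iw_j(Z_i-u)+\int(f_j^{(i)}-\bar f_j)(\mathrm dN_i-Y_i\dd\hat\Lambda),\qquad
W_{ij}=\int_0^{Z_i-u}w_j(x)\dd x,
\]
and let $\hat\Sigma=K^{-1}\sum_i(U_i-\hat\alpha^HW_i)(U_i-\hat\alpha^HW_i)^\top$. Let $\hat\gamma$ minimize
\begin{equation}\label{ridge}
\gamma^\top\hat\Sigma\gamma+\frac1m\sum_{j=2}^m\gamma_j^2\qquad\text{subject to}\qquad\frac1K\sum_i\gamma^\top W_i=1 .
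\end{equation}
Our estimator and its variance estimate are
\[
\hat\alpha_m=\frac1K\sum_i\hat\gamma^\top U_i,\qquad\hat\sigma_m^2=\hat\gamma^\top\hat\Sigma\hat\gamma .
\]
Since $\sum_iY_i(f^{(i)}-\bar f)=0$, this is \eqref{basic} with $(w,f)=\sum_j\hat\gamma_j(w_j,f_j)$. Computing it amounts to solving one linear system.

\section{Expert information seen as a prediction problem}\label{pred}

Put $\alpha_c=\alpha+\alpha_2=2a$ and $p=\alpha/\alpha_c$. In this section $(R,S)$ is any pair in which $R$ is exponential with rate $\alpha$. Let $R'$ be a conditionally independent copy of $R$ given $S$, and let $\Gamma$ be the law of $(R,R')$. Define $\rho$, $\Theta$ and $V$ by \eqref{rho} and \eqref{main}, where $\Var(X)=\E|X-\E X|^2$ for complex $X$. Note that
\begin{equation}\label{varexp}
\E e^{2cR}=\frac{\alpha}{\alpha_2},\qquad\Var(e^{(c+i\omega)R})=\frac{\alpha}{\alpha_2}\,\frac{c^2+\omega^2}{a^2+\omega^2}.
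\end{equation}

The lower bound needs a larger class of weights. Let $\mathcal W\supset\mathcal W_0$ consist of the functions $w(x)=e^{\alpha_cx}\mu([0,x))$, where $\mu$ is a signed measure on $[0,\infty)$ with total mass zero and $\int(1+x)\,|\mu|(\mathrm dx)<\infty$. For $w\in\mathcal W$ set
\begin{align*}
\varphi_w(y)&=w(y)e^{-\alpha_2y}-\alpha\int_0^yw(x)e^{-\alpha_2x}\dd x=\int_{[0,y)}e^{\alpha x}\mu(\mathrm dx),\\
\widehat w(z)&=\int_0^\infty w(x)e^{-(a+z)x}\dd x,\qquad\ell(w)=\widehat w(a)=-\int x\,\mu(\mathrm dx),\\
Q(w)&=\alpha_2\int_{-\infty}^\infty e^{-2cs}\,\E\Var\{\varphi_w(s+R)\mid S\}\dd s .
\end{align*}
Appendix \ref{appB} shows that, for $w\in\mathcal W_0$, the infimum over $f$ of the asymptotic variance of \eqref{basic} is $Q(w)/\ell(w)^2$. We therefore look for the function of a large claim which the expert predicts best. When $\Theta>0$, put
\begin{equation}\label{outer}
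O(z)=\exp\left\{\frac1{2\pi}\int_{-\infty}^\infty\frac{z\log\rho(\omega)}{z^2+\omega^2}\dd\omega\right\},\qquad\operatorname{Re}z>0 .
\end{equation}
As $\rho$ is even, this is the outer function with $|O(i\omega)|^2=\rho(\omega)$, and $O(a)^2=\Theta$. We will use the following condition.
\begin{itemize}
\item[(N)] Either $p\ge1/2$, or $R-R'$ is not concentrated on a lattice $d\mathbb Z$.
\end{itemize}

\begin{proposition}\label{szego}
\begin{itemize}
\item[(i)] For $w\in\mathcal W_0$ we have $Q(w)=\frac{\alpha}{2\pi}\int|\widehat w(i\omega)|^2\rho(\omega)\dd\omega$.
\item[(ii)] $\Theta=1$ if and only if $R$ is independent of $S$, and $\Theta=0$ if and only if $R=R'$ almost surely.
\item[(iii)] $Q(w)\ge V\ell(w)^2$ on $\mathcal W_0$, and there are $w^{j}\in C_c^1(0,\infty)$ with $\ell(w^j)=1$ and $Q(w^j)\to V$.
\item[(iv)] If $\Theta>0$, $w^j\in\mathcal W_0$, $\ell(w^j)=1$ and $Q(w^j)\to V$, then for $\nu>0$
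\[
\widehat{w^j}(a+\nu)\to\frac{\alpha_c}{\alpha_c+\nu}\,\frac{O(a)}{O(a+\nu)} .
\]
\item[(v)] Under \textup{(N)}, $Q(w)\ge V\ell(w)^2$ on all of $\mathcal W$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{appA}.\end{proof}

\section{Extreme Value Theory}\label{evt}

Let $u=u_n$ be deterministic and $k=n\Fb(u)\Gb(u)$. Our first assumption allows the law of $(H,C)$ to change with $n$, and concerns only $F$ and $G$.
\begin{itemize}
\item[(A1)] We have $k\to\infty$, $\alpha_n\to\alpha>0$, and for all real $x$
\[
\Fb(u+x)/\Fb(u)\to e^{-\alpha x},\qquad\Gb(u+x)/\Gb(u)\to e^{-\alpha_2x},
\]
with $\alpha_2>0$. For some $b\in\mathbb R$ and $\nu>0$, the function $r_n(x)=\log\{\Fb(u+x)/\Fb(u)\}+\alpha_nx$ satisfies
\[
\sup_{x\ge0}\frac{|\sqrt k\,r_n(x)-b(e^{-\nu x}-1)|}{1+x}\to0 .
\]
\end{itemize}
In the Hall class \cite{Hall}, where $\Fb(t)=C_1e^{-\alpha t}\{1+D_1e^{-\nu t}(1+o(1))\}$, the last condition holds with $\alpha_n=\alpha$ as soon as $D_1\sqrt k\,e^{-\nu u}\to b$. The case $b=0$ is the usual condition of negligible bias.

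\begin{theorem}[Arbitrary expert]\label{safe}
Assume \textup{(A1)} and fix $m$. Then $\sqrt k(\hat\alpha_m-\alpha_n)=O_\Prob(1)$ and $\hat\sigma_m^2\le\alpha^2/p+o_\Prob(1)$. If $b=0$, then
\[
\sqrt K\,(\hat\alpha_m-\alpha_n)/\hat\sigma_m\stackrel d\to\mathcal N(0,1).
\]
\end{theorem}

To identify the limiting variance, the expert must have a limiting behaviour.
\begin{itemize}
\item[(A2)] The law $P$ of $(H,C)$ is fixed, $\alpha_n=\alpha$ and $u\to\infty$. As $t\to\infty$, the law of $(T-t,S_t)$ given $T>t$ converges weakly to that of $(R,S)$.
\end{itemize}

\begin{theorem}[Attainment]\label{upper}
Assume \textup{(A1)} and \textup{(A2)}. For each $m$ there are constants $\mathcal M_m$ and $V_m$ such that
\[
\sqrt k(\hat\alpha_m-\alpha)\stackrel d\to\mathcal N(\mathcal M_m,V_m),\qquad\hat\sigma_m^2\stackrel\Prob\to V_m .
\]
For the censored Hill estimator, $\mathcal M_1=b\nu\alpha_c/(\alpha_c+\nu)$ and $V_1=\alpha^2/p$. As $m\to\infty$,
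\[
V_m\to V,\qquad\text{and, if }\Theta>0,\qquad\mathcal M_m\to\mathcal M_1\,\frac{O(a)}{O(a+\nu)} .
\]
\end{theorem}
\begin{proof}[Proof of Theorems \ref{safe} and \ref{upper}]See Appendix \ref{appB}.\end{proof}

By a diagonal argument, the limiting mean and variance are those of $\hat\alpha_{m_n}$ if $m_n\to\infty$ slowly enough.

The lower bound applies to estimators that use the entire files, so we need the summary to lose nothing in the limit. On $\{T>t\}$, let $\Pi_t$ be the conditional law of $T-t$ given $H_t$.
\begin{itemize}
\item[(A3)] $\Gamma_t:=\E[\Pi_t\otimes\Pi_t\mid T>t]$ converges weakly to $\Gamma$ as $t\to\infty$.
\end{itemize}

\begin{remark}
Condition (A3) holds if $\Pi_t$ depends on the file only through $S_t$ and the convergence in (A2) is in total variation. Also, whenever $\Pi_t$ converges in distribution given $T>t$, the convergences in (A2) and (A3) hold with $S_t=\Pi_t$. Thus the bound below is a property of the files and does not depend on finding a good summary.
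\end{remark}

\begin{theorem}[Lower bound]\label{lower}
Assume \textup{(A1)} with $b=0$, \textup{(A2)}, \textup{(A3)}, \textup{(N)}, $\Theta>0$ and $k/(\log n)^2\to\infty$. There are laws $P_{n,\tau}$, $\tau\in\mathbb R$, in the model of Section \ref{deriv}, with $P_{n,0}=P$ and $G$ unchanged, which have the following properties.
\begin{itemize}
\item[(i)] For each $\tau$ and large $n$, the claim size has a regularly varying tail with index $\alpha_{n,\tau}=\alpha+\tau/\sqrt k$ under $P_{n,\tau}$. Moreover \textup{(A1)} holds with $\alpha_n=\alpha_{n,\tau}$ and $b=0$.
\item[(ii)] For each $\tau$, $\mathrm dP_{n,\tau}/\mathrm dP\to1$ uniformly outside an event of probability $o(1/n)$. The laws of the observed samples under $P_{n,\tau}$ and $P$ are mutually contiguous.
\item[(iii)] For all estimators $\tilde\alpha_n$ and every continuous nondecreasing $l:[0,\infty)\to[0,\infty)$,
\[
\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in I}\ \E_{n,\tau}\,l\big(\sqrt k\,|\tilde\alpha_n-\alpha_{n,\tau}|\big)\ge\E\,l\big(|\mathcal N(0,V)|\big).
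\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{appC}.\end{proof}

By (i), Theorem \ref{safe} applies under $P_{n,\tau}$, and by (ii) we still have $\hat\sigma_m^2\to V_m$. Hence $\sqrt k(\hat\alpha_m-\alpha_{n,\tau})\to\mathcal N(0,V_m)$ under every $P_{n,\tau}$, and the constant $V$ in (iii) is sharp.

\begin{remark}
The factor $\Theta$ can be smaller than $p$. An expert can thus be worth more than the removal of censoring from $k$ exceedances. The reason is that the files also point to large claims whose payments are still below the threshold.
\end{remark}

A smaller variance at a given threshold is of little use if it comes with a larger bias. The next result compares the biases at equal variance.

\begin{corollary}[No price in bias]\label{bias}
Assume \textup{(A1)}, \textup{(A2)}, $0<\Theta<1$, and that $F$ is in the Hall class with exponent $\nu$. Compute $\hat\alpha_m$ at the higher threshold $u'=u+\alpha_c^{-1}\log(1/\Theta)$. Then the limit law of $\sqrt k(\hat\alpha_m-\alpha)$ tends, as $m\to\infty$, to
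\[
\mathcal N\Big(\vartheta\mathcal M_1,\frac{\alpha^2}p\Big),\qquad\vartheta=\frac{O(a)^{1+\nu/a}}{O(a+\nu)},
\]
and $\vartheta<1$ for every $\nu>0$.
\end{corollary}
\begin{proof}
At $u'$, the quantities $k$ and $b$ are replaced by $\Theta k(1+o(1))$ and $\Theta^{1/2+\nu/\alpha_c}b$. Theorem \ref{upper} gives the limit. By \eqref{outer},
\[
-\frac{\log O(x)}x=\frac1{2\pi}\int\frac{-\log\rho(\omega)}{x^2+\omega^2}\dd\omega
\]
is strictly decreasing in $x>0$. Comparing $x=a$ with $x=a+\nu$ gives $\vartheta<1$.
\end{proof}

This applies in particular to the threshold which minimizes the asymptotic mean square error of the censored Hill estimator. Finally, we turn to the data format of \cite{BAB}, in which expert information accompanies the open claims only.

\begin{corollary}[No gain without a track record]\label{norecord}
Let $P$ be a fixed law with a regularly varying claim size tail. Assume \textup{(A1)} with $\alpha_n=\alpha$, $b=0$ and $k/(\log n)^2\to\infty$. Suppose that one observes only $(Z_i,\delta_i)$ and, if $\delta_i=0$, the current summary $S_{i,Z_i}$. Then parts \textup{(i)} and \textup{(iii)} of Theorem \ref{lower} hold with $V=\alpha^2/p$, for a family such that these data have the same law under $P_{n,0}$ as under $P$.
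\end{corollary}
\begin{proof}
Let $U$ be uniform and independent of $(T,C)$. Choose a measurable $g$ such that $g(t,U)$ has the law of $S_t$ given $T>t$. An expert who knows only $U$ and reports $g(t,U)$ produces data with the same law as under $P$. For this expert $\Pi_t$ is not random. So (A2), (A3) and (N) hold for the constant summary, with $\Theta=1$, and Theorem \ref{lower} applies.
\end{proof}

\section{Examples}\label{ex}

Let the claims be exactly Pareto. In both examples the law in (A2) does not depend on $t$ for large $t$, and (A3) and (N) hold. The mechanism described is not known to the statistician.

\subsection{A partly clairvoyant expert}
With probability $q<1$, independently of $T$, the expert learns the final size at reporting and marks the file accordingly. Otherwise the file is empty. Then $\rho\equiv1-q$, so that $V=(1-q)\alpha^2/p$.

\subsection{An expert who always under-reserves}
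Suppose that the file consists of one ultimate, set at reporting, equal to the final size times $e^{-\mathcal E}$. Here $\mathcal E$ is independent of $T$ and exponential with rate $\theta$. Then $S=R-\mathcal E$, and given $S$ the variable $R-\max(S,0)$ is exponential with rate $\alpha+\theta$. The computation behind \eqref{varexp} gives
\[
\rho(\omega)=\frac{a^2+\omega^2}{(a+\theta)^2+\omega^2},\qquad O(z)=\frac{z+a}{z+a+\theta},\qquad\Theta=\Big(\frac{\alpha_c}{\alpha_c+\theta}\Big)^2 .
\]
Take $\alpha=1.5$ and $p=0.4$, which is close to the motor liability portfolio in \cite{BAB}. Take $\theta=4$, so that the ultimates average $80\%$ of the final size. Then $\Theta\approx0.23$. An expert who is wrong on every claim is here worth a fourfold increase in sample size.

\section{Conclusion}\label{concl}

Expert forecasts can be used in censored tail estimation without being trusted. If past forecasts have been kept, their value is given by \eqref{main}, and it can be realized by a Hill-type estimator which is valid for every expert. If they have not been kept, there is no gain in the local minimax sense.

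The results are asymptotic, and they rely on censoring being independent of the claim history. We have not studied the choice of $m$ in finite samples. We also make no optimality claim when (N) fails, or about the exact rate when $\Theta=0$, although Theorems \ref{safe} and \ref{upper} hold in both cases.

\appendix

\section{Proof of Proposition \ref{szego}}\label{appA}

Let $H^2$ and $H^\infty$ be the Hardy spaces of the right half-plane, with $\|h\|^2=(2\pi)^{-1}\int|h(i\omega)|^2\dd\omega$. Let $\mathsf P(\mathrm d\omega)=a\dd\omega/\{\pi(a^2+\omega^2)\}$. We use the following classical facts \cite{Hof,Koo}.
\begin{itemize}
\item[(H1)] The Laplace transform is an isometry of $L^2(0,\infty)$ onto $H^2$. Evaluation at $a$ is the inner product with $1/(z+a)$, whose squared norm is $1/\alpha_c$.
\item[(H2)] A nonzero $h$ in $H^2$ or $H^\infty$ is the product of a Blaschke product, a singular inner function and an outer function. The singular factor is constant if $h$ is entire and has a nonzero limit along the positive real axis. Dividing $h$ by the Blaschke product of some of its zeros preserves the space and the norm. Finally, $\log|h(a)|\le\int\log|h(i\omega)|\,\mathsf P(\mathrm d\omega)$, with equality if $h$ is outer.
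\item[(H3)] If $h\in H^\infty$ is outer, then $hH^2$ is dense in $H^2$.
\end{itemize}

\emph{Part (i).} Define a finite measure on $(0,\infty)$ by $J(A)=\alpha_2\E[e^{2cR};\,R-R'\in A]$. A conditional variance is half the mean squared difference of two conditionally independent copies. By symmetry and the substitution $x=s+R$, we get for $w\in\mathcal W$
\begin{equation}\label{dirichlet}
Q(w)=\int J(\mathrm dy)\int_0^\infty e^{-2cx}\{\varphi_w(x)-\varphi_w(x-y)\}^2\dd x .
\end{equation}
For $\operatorname{Re}z>a$, the Laplace transform of $e^{-cx}\varphi_w(x)$ is $\widehat w(z)(z-a)/(z+c)$. That of $e^{-cx}\{\varphi_w(x)-\varphi_w(x-y)\}$ is therefore
\[
\frac{z-a}{z+a}\,k_y(z)\,\widehat w(z),\qquad k_y(z)=(z+a)\,\frac{1-e^{-y(z+c)}}{z+c}.
\]
Here $k_y$ is entire and belongs to $H^\infty$. The transform tends to zero as $z\downarrow a$, because $\widehat w$ is bounded on $\operatorname{Re}z\ge a$. By (H1) and (H2), the inner integral in \eqref{dirichlet} is finite exactly when $k_y\widehat w$ extends to an element of $H^2$, and it then equals $\|k_y\widehat w\|^2$. By \eqref{varexp},
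\begin{equation}\label{symbol}
\int|k_y(i\omega)|^2J(\mathrm dy)=\frac{a^2+\omega^2}{c^2+\omega^2}\,\frac{\alpha_2}2\,\E\big|e^{(c+i\omega)R}-e^{(c+i\omega)R'}\big|^2=\alpha\rho(\omega).
\end{equation}
For $w\in\mathcal W_0$ we have $\widehat w\in H^2$, and (i) follows.

\emph{Part (ii).} We have $\Theta=1$ exactly when $\E[e^{(c+i\omega)R}\mid S]$ is constant for almost all $\omega$. By uniqueness of Fourier transforms, this means that $R$ and $S$ are independent. If $R=R'$ a.s., then $\rho=0$ and $Q=0$, so $\Theta=0$ and the remaining parts are trivial. Otherwise $J(I)>0$ for a compact interval $I\subset(0,\infty)$. Jensen's inequality in \eqref{symbol} and (H2) give
\[
\int\log(\alpha\rho)\dd\mathsf P\ge\log J(I)+\frac1{J(I)}\int_I\log\{k_y(a)^2\}\,J(\mathrm dy)>-\infty,
\]
since $k_y(a)=\alpha_c(1-e^{-\alpha y})/\alpha$. Thus $\Theta>0$, which we assume from now on.

\emph{Parts (iii) and (iv).} Let $h_*(z)=\alpha_cO(a)/(z+a)$, so that $\alpha\|h_*\|^2=\alpha\alpha_c\Theta=V$. If $w\in\mathcal W_0$ and $\ell(w)=1$, then $O\widehat w-h_*$ vanishes at $a$ and is orthogonal to $h_*$. Hence
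\[
Q(w)=\alpha\|O\widehat w\|^2=V+\alpha\|O\widehat w-h_*\|^2 .
\]
This gives the inequality in (iii), and (iv) follows since point evaluations are continuous. By (H1) and (H3), $h_*$ is a limit of functions $O\widehat{w^j}$ with $w^j\in C_c^1(0,\infty)$. We may take $w^j$ real, because $O$ and $h_*$ are real on the real axis. Then $\ell(w^j)\to1$, and rescaling proves (iii).

\emph{Part (v).} Let $w\in\mathcal W$ with $Q(w)<\infty$ and $\ell(w)\neq0$. The set $D=\{y:k_y\widehat w\in H^2\}$ has full $J$-measure. So $\widehat w$ extends meromorphically to the right half-plane, and each pole is a zero of every $k_y$, $y\in D$. If $p\ge1/2$, then $c\ge0$ and $k_y$ has no zeros there. If $c<0$, its zeros there are $-c+2\pi ij/y$, $j\in\mathbb Z\setminus\{0\}$. A pole would then force $D$ into a lattice, contrary to (N). Thus $\widehat w$ is holomorphic.

Fix $y\in D$. Since $k_y(x)\to1$ as $x\to\infty$, (H2) shows that $k_y$ is a Blaschke product times an outer function $k_y^{o}$. The function $k_y\widehat w$ vanishes at all zeros of $k_y$, so $k_y^{o}\widehat w\in H^2$. Applying (H2) to $k_y^o\widehat w$ and to $k_y^o$ gives
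\[
\log|\ell(w)|\le\int\log|\widehat w(i\omega)|\,\mathsf P(\mathrm d\omega).
\]
By \eqref{dirichlet} and \eqref{symbol}, the formula in (i) holds for these boundary values. As $\int\log(a^2+\omega^2)\dd\mathsf P=\log\alpha_c^2$, Jensen's inequality yields
\[
Q(w)=\frac\alpha{\alpha_c}\int|\widehat w(i\omega)|^2\rho(\omega)(a^2+\omega^2)\,\mathsf P(\mathrm d\omega)\ge\alpha\alpha_c\Theta\,\ell(w)^2=V\ell(w)^2.\qquad\qed
\]

\section{Proof of Theorems \ref{safe} and \ref{upper}}\label{appB}

By monotonicity, the two ratios in (A1) converge locally uniformly. For large $n$, (A1) also gives
\begin{equation}\label{potter}
\Fb(u+x)/\Fb(u)\le2e^{-\alpha x/2},\qquad x\ge0,
\end{equation}
which provides the uniform integrability used below.

\emph{Step 1: reduction to independent summands.} Let $\Lambda=-\log\Gb$. Given all the histories, the processes $M_i=N_i-\int Y_i\dd\Lambda$ are orthogonal martingales with $\langle M_i\rangle=\int Y_i\dd\Lambda$, and $Y_i$, $f^{(i)}$ and $\bar f$ are predictable. Put $M=\sum_iM_i$. For a feature $f$ vanishing for $|s|>L$, let $f^\circ(t)=\E[f(t-u,S_t)\mid T>t]$ and
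\[
B_i=\int(f^{(i)}-f^\circ)\dd M_i,\qquad\hat B_i=\int(f^{(i)}-\bar f)(\mathrm dN_i-Y_i\dd\hat\Lambda).
\]
Then
\[
\hat B_i-B_i=\int(f^\circ-\bar f)\Big(\mathrm dM_i-\frac{Y_i}Y\dd M\Big)-\int(f^{(i)}-f^\circ)\frac{Y_i}Y\dd M,
\]
and $\sum_i(\hat B_i-B_i)=\int(f^\circ-\bar f)\dd M$. Given the set $\{i:Y_i(t)=1\}$, its members have independent values $f^{(i)}(t)$ with mean $f^\circ(t)$. So $\E[Y(\bar f-f^\circ)^2]\le\|f\|_\infty^2$ at each $t$. As $\Lambda(u+L)-\Lambda(u-L)\to2\alpha_2L$, the martingale isometry gives
\begin{equation}\label{rem}
\E\sum_i(\hat B_i-B_i)^2=O(1),\qquad\E\Big\{\sum_i(\hat B_i-B_i)\Big\}^2=O(1).
\end{equation}

\emph{Step 2: moments.} For $w\in\mathcal W_0$ let $A_i=\delta_iw(Z_i-u)-\alpha_n\int_0^{Z_i-u}w$. Both $|A_i|$ and $|B_i|$ are bounded by a constant times $\{1+(Z_i-u)_+\}1\{Z_i\ge u-L\}$. Their moments of every order are therefore $O(k/n)$. We have $\E B_i=0$. With $h_n(x)=\Prob(Z>u+x\mid Z>u)$, integration by parts on $(0,\infty)$ gives
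\[
\frac nk\,\E A_i=-\int wh_n\dd r_n=\int r_n\dd(wh_n).
\]
Since $\int(1+x)\,|\mathrm d(wh_n)|$ is bounded, (A1) implies
\begin{equation}\label{mean}
\frac n{\sqrt k}\,\E A_i\to b\int(e^{-\nu x}-1)\dd\{w(x)e^{-\alpha_cx}\}=b\nu\,\widehat w(a+\nu).
\end{equation}

\emph{Step 3: proof of Theorem \ref{safe}.} Let $D_i\in\mathbb R^m$ have as coordinates the variables $A_i+B_i$ formed from $(w_j,f_j)$, $j\le m$. The matrices $(n/k)\E D_iD_i^\top$ are bounded. It suffices to argue along a subsequence on which they converge, say to $\Sigma$. By Lyapunov's theorem, \eqref{rem} and \eqref{mean},
\begin{equation}\label{clt}
k^{-1/2}\sum_i(U_i-\alpha_nW_i)\stackrel d\to\mathcal N\big((b\nu\,\widehat{w_j}(a+\nu))_{j\le m},\ \Sigma\big).
\end{equation}
Chebyshev's inequality gives $K/k\to1$ and $K^{-1}\sum_iW_i\to\boldsymbol\ell=(\ell(w_j))_{j\le m}$ in probability. Hence $\hat\alpha^H\to\alpha$, and then $\hat\Sigma\to\Sigma$ by \eqref{rem} and the moment bounds.

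Given $Z>u$, the variables $T-u$ and $C-u$ converge in law to independent exponentials with rates $\alpha$ and $\alpha_2$. In that model $A_i$ is the integral of $w$ against the martingale of the closing time. Therefore
\begin{equation}\label{A2}
\frac nk\,\E A_i^2\to\alpha\int_0^\infty w(x)^2e^{-\alpha_cx}\dd x .
\end{equation}
In particular $\Sigma_{11}=p$, while $\ell(w_1)=1/\alpha_c$. So $\Omega=\Sigma+m^{-1}\operatorname{diag}(0,1,\dots,1)$ is positive definite, and
\[
\hat\gamma\stackrel\Prob\to\gamma=\Omega^{-1}\boldsymbol\ell/(\boldsymbol\ell^\top\Omega^{-1}\boldsymbol\ell).
\]
Comparison with the feasible vector $(\alpha_c,0,\dots,0)$ gives $\gamma^\top\Sigma\gamma\le\gamma^\top\Omega\gamma\le\alpha_c^2p=\alpha^2/p$. Also $\gamma^\top\Sigma\gamma>0$. Otherwise $\Sigma\gamma=0$, and the first coordinate of $\Omega\gamma$ would vanish, although $\Omega\gamma$ is a nonzero multiple of $\boldsymbol\ell$. By the constraint in \eqref{ridge},
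\[
\hat\alpha_m-\alpha_n=K^{-1}\sum_i\hat\gamma^\top(U_i-\alpha_nW_i),
\]
and Theorem \ref{safe} follows from \eqref{clt}.

\emph{Step 4: the covariance under \textup{(A2)}.} We drop the index $i$. First,
\[
\frac nk\,\E B^2=\frac nk\int\Var\{f(t-u,S_t)\mid T>t\}\,\Fb(t)\,G(\mathrm dt)\to\alpha_2\int e^{-\alpha_cs}\Var f(s,S)\dd s .
\]
Write $A=A(T,C)$ and $\Delta(T,t)=\E[A(T,C)\mid T,\,C>t]-A(T,t)$. Conditioning on $H$ and using Fubini's theorem,
\[
\E AB=-\int\operatorname{Cov}\{f(t-u,S_t),\Delta(T,t)\mid T>t\}\,\Fb(t)\,G(\mathrm dt).
\]
For $y>s$ and $|s|\le L$,
\[
\Delta(u+y,u+s)=w(y)\frac{\Gb(u+y)}{\Gb(u+s)}-\alpha_n\int_s^yw(x)\frac{\Gb(u+x)}{\Gb(u+s)}\dd x .
\]
This is $O(1+|y|)$. It converges locally uniformly to $e^{\alpha_2s}\varphi_w(y)$ plus a function of $s$ alone. As $\varphi_w$ has at most one discontinuity and $R$ has no atoms,
\[
\frac nk\,\E AB\to-\alpha_2\int e^{-\alpha s}\operatorname{Cov}\{f(s,S),\varphi_w(s+R)\}\dd s .
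\]
By Proposition \ref{szego}(i) for a constant summary, the limit in \eqref{A2} equals $\alpha_2\int e^{-2cs}\Var\varphi_w(s+R)\dd s$. Adding the three terms, $(n/k)\E(A+B)^2$ converges to
\begin{align}
v(w,f)&=\alpha_2\int e^{-\alpha_cs}\Var\{e^{\alpha_2s}\varphi_w(s+R)-f(s,S)\}\dd s\nonumber\\
&=Q(w)+\alpha_2\int e^{-\alpha_cs}\Var\{f_w(s,S)-f(s,S)\}\dd s,\label{v}
\end{align}
where $f_w(s,S)=e^{\alpha_2s}\{\E[\varphi_w(s+R)\mid S]-\E\varphi_w(s+R)\}$. Since $v(w,0)<\infty$, the function $f_w$ is square integrable for $e^{-\alpha_cs}\dd s\otimes\operatorname{law}(S)$.

\emph{Step 5: proof of Theorem \ref{upper}.} By Step 4 and polarization, $\Sigma$ does not depend on the subsequence. Let $(w^m,f^m)=\sum_{j\le m}\gamma_j(w_j,f_j)$, so that $\ell(w^m)=1$. Step 3 gives the stated convergence with
\[
V_m=v(w^m,f^m),\qquad\mathcal M_m=b\nu\,\widehat{w^m}(a+\nu).
\]
For a fixed $(w,f)$ in the span of the pairs $(w_j,f_j)$, the penalty in \eqref{ridge} tends to zero with $m$. So $\limsup V_m\le v(w,f)$ if $\ell(w)=1$. Both $Q$ and $\ell$ are continuous on $\mathcal W_0$ in the norm of $L^2(e^{-\alpha_cx}\dd x)$. By the density requirements, \eqref{v} and Proposition \ref{szego}(iii), the infimum of these values $v(w,f)$ is $V$. As $V\le Q(w^m)\le V_m$, both $V_m$ and $Q(w^m)$ tend to $V$. Proposition \ref{szego}(iv) gives the limit of $\mathcal M_m$. \qed

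\section{Proof of Theorem \ref{lower}}\label{appC}

We perturb $P$ by moving probability between final sizes which share the same file at some level. The perturbation must be nearly least favourable and must also leave the whole tail of Pareto type. Steps 1 and 2 measure these two properties, and Step 3 obtains both at once. Put $x_n=(2/\alpha)\log n=o(\sqrt k)$.

Let $\mathcal H$ be the real Hilbert space of functions $\kappa(s,r,r')$ on $\mathbb R\times[0,\infty)^2$, antisymmetric in $(r,r')$, with
\[
\|\kappa\|^2=\frac{\alpha_2}2\int e^{-2cs}\,|\kappa|_s^2\dd s<\infty,\qquad|\kappa|_s^2=\int\kappa(s,\cdot,\cdot)^2\dd\Gamma .
\]
Write $\nabla\varphi(s,r,r')=\varphi(s+r)-\varphi(s+r')$, so that $Q(w)=\|\nabla\varphi_w\|^2$. Call $\kappa$ \emph{admissible} if it is continuous in $(r,r')$ and, for some $L$, vanishes for $s<-L$ and satisfies $|\kappa|\le L(1+|s|)e^{-\alpha_2s}$. For such $\kappa$ define
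\[
\eta_s=1\{T>u+s\}\int\kappa(s,T-u-s,r')\,\Pi_{u+s}(\mathrm dr'),\qquad\xi^\kappa=\alpha_2\int_{-\infty}^{x_n}e^{\alpha_2s}\eta_s\dd s .
\]
Antisymmetry gives $\E[\eta_s\mid H_t]=0$ for $t\le u+s$. In particular $\E\xi^\kappa=0$. Let
\[
I_n(\kappa)=\frac nk\,\E\big(\E[\xi^\kappa\mid C,H_C]^2\big)=\frac nk\int\E\big(\E[\xi^\kappa\mid H_t]^2\big)\,G(\mathrm dt).
\]
Its square root is a seminorm in $\kappa$.

\emph{Step 1: information.} We claim that
\begin{align}
\limsup I_n(\kappa)&\le8\|\kappa\|^2&&\text{for admissible }\kappa,\label{crude}\\
\limsup I_n(\kappa)&\le\|\kappa\|^2&&\text{if }\kappa=1\{|s|\le L\}\nabla\varphi\text{ with }\varphi\text{ bounded and continuous.}\label{sharp}
\end{align}
Only the levels $s<t-u$ contribute to $\E[\xi^\kappa\mid H_t]$. Minkowski's inequality therefore gives
\[
I_n(\kappa)\le\frac nk\,\alpha_2^2\iint e^{\alpha_2(s+s')}\,\Gb(u+\max(s,s'))\,(\E\eta_s^2\ \E\eta_{s'}^2)^{1/2}\dd s\dd s',
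\]
where $\E\eta_s^2\le\Fb(u+s)\int\kappa(s,\cdot,\cdot)^2\dd\Gamma_{u+s}$. By (A1), (A3), \eqref{potter} and dominated convergence, the upper limit is at most
\[
\alpha_2^2\iint e^{-\alpha_2|s-s'|/2}\,e^{-cs}|\kappa|_s\,e^{-cs'}|\kappa|_{s'}\dd s\dd s'\le4\alpha_2\int e^{-2cs}|\kappa|_s^2\dd s,
\]
by Young's inequality. This is \eqref{crude}.

For \eqref{sharp}, put $X_s=\E[\varphi(T-u)\mid H_{u+s}]$ and $\psi(s)=\E\{\varphi(T-u)-X_s\}^2$. Then $\psi$ decreases to zero, and $\eta_s=\varphi(T-u)-X_s$ for $|s|\le L$. Let $\lambda(s)=\alpha_2e^{\alpha_2s}1\{|s|\le L\}$ and $\lambda_1(y)=\int_{-\infty}^y\lambda$. Orthogonality of martingale increments gives
\[
\E\big(\E[\xi^\kappa\mid H_{u+y}]^2\big)=\iint_{s,s'<y}\lambda(s)\lambda(s')\{\psi(\max(s,s'))-\psi(y)\}\dd s\dd s' .
\]
Integrating against $G$ and applying Fubini's theorem,
\[
I_n(\kappa)=\frac nk\int\Gb(u+y)\,\lambda_1(y)^2\,(-\mathrm d\psi(y)).
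\]
Since $\lambda_1(y)\le e^{\alpha_2\min(y,L)}1\{y>-L\}$, we have $\Gb(u+y)\lambda_1(y)\le(1+o(1))\Gb(u)$ uniformly in $y$. Thus $I_n(\kappa)\le(1+o(1))\int\lambda\psi\dd s/\Fb(u)$. This tends to $\|\kappa\|^2$, because $\psi(s)=\frac12\Fb(u+s)\int(\nabla\varphi)^2\dd\Gamma_{u+s}$.

\emph{Step 2: effect on the tail.} For $0\le x\le x_n$ we have
\[
\Psi_n^\kappa(x):=\E[\xi^\kappa\mid T>u+x]=\alpha_2\int_{-\infty}^xe^{\alpha_2s}\frac{\Fb(u+s)}{\Fb(u+x)}\int\kappa\,1\{r>x-s\}\dd\Gamma_{u+s}\dd s,
\]
since the levels $s>x$ contribute zero. Replace the ratio and $\Gamma_{u+s}$ by their limits to define
\[
\Psi^\kappa(x)=e^{\alpha x}\langle\kappa,\nabla1_{(x,\infty)}\rangle .
\]
Let $\mathcal K$ be the space of continuous, compactly supported, antisymmetric $\kappa$. For $\kappa\in\mathcal K$, the functions $\Psi_n^\kappa$ and $\Psi^\kappa$ vanish outside a fixed compact set. Since $R$ has no atoms, $\Psi^\kappa$ is continuous, and (A3) gives $\Psi_n^\kappa(y_n)\to\Psi^\kappa(y)$ whenever $y_n\to y$. So $\Psi_n^\kappa\to\Psi^\kappa$ uniformly. Also $\xi^\kappa$ is bounded uniformly in $n$.

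One further perturbation is needed to reach the far tail. Take $\chi(r,r')=(r-r')\chi_0(r)\chi_0(r')$, with $\chi_0\ge0$ continuous and compactly supported. The function
\[
g(y)=\int\chi\,1\{r>y\}\dd\Gamma=\int\chi\,1\{r'\le y<r\}\dd\Gamma
\]
is nonnegative with compact support. As $\Prob(R\ne R')>0$, we can choose $\chi_0$ so that $\alpha_2\int_0^\infty e^{\alpha y}g(y)\dd y=1$. Then $\kappa_\infty=s_+e^{-\alpha_2s}\chi$ is admissible, and
\[
\Psi^{\kappa_\infty}(x)=\alpha_2\int_0^x(x-y)e^{\alpha y}g(y)\dd y=x+O(1).
\]
The same formula holds for $\Psi_n^{\kappa_\infty}(x)$, with $e^{\alpha y}g(y)$ replaced by
\[
\frac{\Fb(t)}{\Fb(t+y)}\int\chi\,1\{r>y\}\dd\Gamma_t,\qquad t=u+x-y\ge u .
\]
This expression is bounded and vanishes for $y$ outside a fixed compact set. By (A2) and (A3) it tends to $e^{\alpha y}g(y)$ as $t\to\infty$, for each $y$. Finally, the integrand of $\xi^{\kappa_\infty}$ is $O(x_n)$ and vanishes unless $T-u-s$ lies in the support of $\chi_0$. Consequently, for every $\kappa\in\mathcal K-\kappa_\infty$,
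\begin{equation}\label{effect}
\sup_{0\le x\le x_n}\frac{|\Psi_n^\kappa(x)-\Psi^\kappa(x)|}{1+x}\to0,\qquad\sup|\xi^\kappa|=O(x_n)=o(\sqrt k).
\end{equation}

\emph{Step 3: duality.} Take $w^j$ from Proposition \ref{szego}(iii). The parallelogram law gives $Q(w^i-w^j)\le2Q(w^i)+2Q(w^j)-4V\to0$. So $\kappa_*=\lim\nabla\varphi_{w^j}/V$ exists in $\mathcal H$, and $\|\kappa_*\|^2=1/V$. Let $w\in\mathcal W$ with $Q(w)<\infty$. Proposition \ref{szego}(v), applied to $w^j+tw$, gives
\[
\|V\kappa_*+t\nabla\varphi_w\|^2\ge V\{1+t\ell(w)\}^2,\qquad t\in\mathbb R,
\]
with equality at $t=0$. Differentiating at $t=0$,
\begin{equation}\label{euler}
\langle\kappa_*,\nabla\varphi_w\rangle=\ell(w).
\end{equation}

Let $\mathcal C$ be the Banach space of continuous functions $\Psi$ on $[0,\infty)$ with $\Psi(x)=o(x)$ at infinity, normed by $\sup|\Psi(x)|/(1+x)$. Its dual consists of the signed measures $\mu$ with $\int(1+x)\,|\mu|(\mathrm dx)<\infty$. We claim that, in $\mathcal H\times\mathcal C$,
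\begin{equation}\label{closure}
\big(\kappa_*+\kappa_\infty,\ \Psi^{\kappa_\infty}(x)-x\big)\in\overline{\{(\kappa,\Psi^\kappa+\beta):\kappa\in\mathcal K,\ \beta\in\mathbb R\}} .
\end{equation}
Suppose that $(h,\mu)$ annihilates the subspace on the right. Varying $\beta$ shows that $\mu$ has total mass zero, so it defines some $w\in\mathcal W$. For $\kappa\in\mathcal K$, Fubini's theorem gives
\[
0=\langle\kappa,h\rangle+\int\Psi^\kappa\dd\mu=\langle\kappa,h+\nabla\varphi_w\rangle .
\]
The last integral makes sense because $\nabla\varphi_w$ is locally bounded. Hence $\nabla\varphi_w=-h$ almost everywhere. In particular $Q(w)<\infty$, so \eqref{euler} applies. We also have $\int\Psi^{\kappa_\infty}\dd\mu=\langle\kappa_\infty,\nabla\varphi_w\rangle$. Here Fubini's theorem is justified because $\kappa_\infty\nabla1_{(x,\infty)}\ge0$ and $\Psi^{\kappa_\infty}$ is $|\mu|$-integrable. The value of $(h,\mu)$ at the point in \eqref{closure} is therefore
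\[
-\langle\kappa_*,\nabla\varphi_w\rangle-\int x\,\mu(\mathrm dx)=-\ell(w)+\ell(w)=0 .
\]
The Hahn--Banach theorem proves \eqref{closure}.

For each integer $j\geq1$ there are thus $\kappa\in\mathcal K-\kappa_\infty$ and $\beta\in\mathbb R$ with
\[
\|\kappa-\kappa_*\|<1/j,\qquad|\Psi^\kappa(x)+\beta+x|\le(1+x)/j\quad\text{for all }x\ge0 .
\]
Each $\varphi_{w^i}$ is bounded and continuous. So there is also a $\kappa'$ of the form in \eqref{sharp} with $\|\kappa'-\kappa_*\|<1/j$. Applying \eqref{sharp} to $\kappa'$ and \eqref{crude} to $\kappa-\kappa'$ gives $\limsup I_n(\kappa)^{1/2}\le V^{-1/2}+7/j$.

Now let $j=j_n\to\infty$ slowly enough, and use \eqref{effect}. We obtain centred functions $\xi_n$ of the history, with $\Psi_n(x)=\E[\xi_n\mid T>u+x]$ and $\zeta_n=\E[\xi_n\mid C,H_C]$, such that
\begin{gather}
\sup|\xi_n|=o(\sqrt k),\qquad I_n:=\frac nk\,\E\zeta_n^2\le\frac1V+o(1),\label{lf1}\\
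\sup_{0\le x\le x_n}\frac{|\Psi_n(x)-\Psi_n(0)+x|}{1+x}\to0 .\label{lf2}
\end{gather}

\emph{Step 4: the alternatives.} Fix $\tau$, and put $\varepsilon=\tau/\sqrt k$ and $t_n=u+x_n$. For large $n$, define $\mathrm dP_{n,\tau}/\mathrm dP$ as $1+\varepsilon\xi_n$ on $\{T\le t_n\}$. On $\{T>t_n\}$ define it as the multiple of $e^{-\varepsilon T}$ which makes the total mass one. This density depends on $H$ only, so $C$ stays independent of $H$ with law $G$. The new survival function of $T$ is
\[
\Fb_\tau(u+x)=\Fb(u+x)\times
\begin{cases}
1+\varepsilon\Psi_n(x),&x\le x_n,\\
\{1+\varepsilon\Psi_n(x_n)\}\,e^{-\varepsilon(x-x_n)}\phi(u+x)/\phi(t_n),&x>x_n,
\end{cases}
\]
where $\phi(t)=\E[e^{-\varepsilon(T-t)}\mid T>t]$.

By (A2) the claim size tail under $P$ is regularly varying, so Potter's bounds apply. They give $\phi(t)\to\alpha/(\alpha+\varepsilon)$ as $t\to\infty$ for fixed large $n$. Hence the new tail is regularly varying with index $\alpha+\varepsilon$. They also give $\phi(t)=1-\varepsilon/\alpha+o(\varepsilon)$ as $n\to\infty$, uniformly in $t\ge t_n$. By \eqref{lf1}, uniformly in $x$,
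\[
\log\frac{1+\varepsilon\Psi_n(x)}{1+\varepsilon\Psi_n(0)}=\varepsilon\{\Psi_n(x)-\Psi_n(0)\}(1+o(1)).
\]
Together with \eqref{lf2}, this yields uniformly in $x\ge0$
\[
\log\frac{\Fb_\tau(u+x)}{\Fb_\tau(u)}+(\alpha+\varepsilon)x=r_n(x)+o(k^{-1/2})(1+x).
\]
As $\Fb_\tau/\Fb\to1$ uniformly below $t_n$, part (i) follows.

\emph{Step 5: local asymptotic normality.} By (A1), $\Fb(t_n)\le e^{-\alpha x_n+o(1)}=O(n^{-2})$, and the same holds for $\Fb_\tau(t_n)$. This gives the first claim in (ii). It also shows that samples of size $n$ from $P_{n,\tau}$ and from $(1+\varepsilon\xi_n)P$ are at total variation distance $o(1)$. We may therefore work with the latter law.

Give the statistician the pairs $(C_i,H_{i,C_i})$, which determine the data. Add one independent $\mathcal N(\tau s_n,1)$ observation $X_0$, where $s_n^2=(1/V-I_n)_+$. A lower bound for this larger experiment holds for the original one as well. The likelihood ratio of the $i$th pair is $1+\varepsilon\zeta_{n,i}$. By \eqref{lf1}, the variables $\varepsilon\zeta_{n,i}$ are centred and uniformly $o(1)$, and $k^{-1}\sum_i\zeta_{n,i}^2=I_n+o_\Prob(1)$. Under $\tau=0$, the log-likelihood ratio is therefore
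\[
\tau\Delta_n-\frac{\tau^2}{2V}+o_\Prob(1),\qquad\Delta_n=k^{-1/2}\sum_i\zeta_{n,i}+s_nX_0\stackrel d\to\mathcal N(0,1/V),
\]
by Lindeberg's theorem. Le Cam's first lemma gives the contiguity in (ii). The H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdVW} states that, under such an expansion, the local asymptotic minimax risk for estimating $\tau$ is at least the risk of a $\mathcal N(0,V)$ error. Since $\tau=\sqrt k(\alpha_{n,\tau}-\alpha)$, this is (iii). \qed

\end{document}
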